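# A full Nesterov–Todd step method with a dimension-free $\mathcal O(\epsilon^{-1/2})$ iteration bound for semidefinite optimization with bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** Darvay's technique applies a function such as $\psi(t)=t^{q/2}$ to the centering equation. We apply it to the Nesterov–Todd (NT) scaling matrix instead, and show that the exponent then determines the order of the complexity. Suppose that a semidefinite problem of order $n$ has an optimal pair with zero duality gap, normalized so that $X^*,S^*\preceq I$. For $q=1$, our algorithm takes $\mathcal O(\epsilon^{-1/2})$ full steps and $\mathcal O(\log\log\frac1\epsilon)$ factorizations, with absolute constants and without a feasible starting point. Its output satisfies the linear constraints exactly, and its objective errors and the traces of its negative parts are $\mathcal O(n\epsilon)$. For $0\le q<1$, we obtain $\mathcal O(\epsilon^{q/2-1})$ steps under a weaker Schatten-norm bound on the solution. For large $n$, each of these rates is optimal among spectral methods, which build their Newton systems from the identity and from earlier solutions.

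**Keywords** Semidefinite optimization · Full-NT step · Algebraic equivalent transformation · Operator splitting · Complexity analysis

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60

## 1 Introduction

Interior-point methods (IPMs) solve a semidefinite optimization (SDO) problem of order $n$ to relative accuracy $\epsilon$ in $\mathcal O(\sqrt n\log\frac1\epsilon)$ iterations [9, 15]. Much work has gone into finding better search directions for them. Darvay [2] replaced the centering equation of linear optimization (LO) by an algebraically equivalent one, using $\psi(t)=\sqrt t$, and Wang and Bai [20] carried this over to SDO. The family $\psi(t)=t^{q/2}$, $q\in\mathbb N$, was studied by Kheirfam and Nasrollahi [8] for LO and by Touil [19] for SDO.

None of these transformations lowers the order of the bound. Touil closes [19] with two difficulties. The admissible barrier update shrinks as $n$ and $q$ grow, which makes the method slow on large problems, and a well-centered feasible starting point is required.

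The known remedies keep a dependence on the dimension. The infeasible full-step method of Mansouri and Roos [13] needs only a bound $X^*+S^*\preceq\zeta I$ on an optimal pair, but takes $\mathcal O(n\log\frac1\epsilon)$ iterations. Self-dual embeddings restore the factor $\sqrt n$ [9]. The recent barrier of Song and Zhang [18] gives $\sqrt m$, up to logarithms, for $m$ constraints.

Splitting methods such as ADMM [21] do have dimension-free bounds. Without an error bound or strong convexity, these are of order $1/\epsilon$ [3, 6], which is also the lower bound for first-order methods on bilinear saddle-point problems [16]. Running ADMM on a sequence of barrier problems gives $\mathcal O(\frac1\epsilon\log\frac1\epsilon)$ for LO [10]. For $\ell_1$ and $\ell_\infty$ regression, reweighted least squares reaches $\epsilon^{-2/3}$ in the leading term, at the price of a factor $n^{1/3}$ [5].

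In this paper, $\psi(t)=t^{q/2}$, with $0\le q\le1$, acts on the scaling matrix. We prove three results, all in exact arithmetic.

1. Suppose that an optimal pair with zero gap satisfies $X^*,S^*\preceq I$, which is the assumption of [13] up to normalization. Then $\mathcal O(\epsilon^{-1/2})$ full NT steps and $\mathcal O(\log\log\frac1\epsilon)$ factorizations reduce the objective errors and the trace-norm violation of the cone constraints to $\mathcal O(n\epsilon)$. One change of scaling already gives the rate $N^{-3/2}$ after $N$ steps. For $q<1$, a Schatten-norm bound on the solution suffices, and the count is $\mathcal O(\epsilon^{q/2-1})$ (Theorem 4.5 and Corollary 4.6).
2. For every $q\in[0,1]$ and $n\ge8(N+1)^2$, the resulting rate $N^{-2/(2-q)}$ is optimal among spectral methods, up to an absolute constant (Theorem 5.2).
3. If the scaling matrix of a $\mu$-center is known within a factor $\kappa$ in the Löwner order, then $\mathcal O(\kappa\log(2n\kappa))$ steps give a strictly feasible, well-centered point (Theorem 4.7).

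To our knowledge, the first result is the first dimension-free bound below $1/\epsilon$ on the number of linear systems under this assumption alone, even for LO. Its step count improves on the $\sqrt n$ bound when $\epsilon\ge1/n$, that is, for large problems at moderate accuracy. It does not replace that bound as $\epsilon\to0$ with $n$ fixed.

Several ingredients are known. At a fixed scaling, our steps are Peaceman–Rachford iterations [11], and Lemma 4.1 is a form of their usual energy estimate [3]. Permenter [17] uses the scaling matrix as the iterate, together with the divergence that appears in Theorem 4.7. Xiong and Freund [22] rescale a first-order method by a barrier Hessian, which corresponds to $q=2$. Secant weights, which correspond to $q=1$, occur in Kačanov iterations [4], and doubly exponential schedules occur in online learning [1]. What we add is the fractional power of the scaling and the analysis that it makes possible.

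Section 2 states the problem and derives the step, and Sect. 3 gives the algorithm. Section 4 contains the complexity analysis. Section 5 presents a worst-case example and an application, and Sect. 6 concludes.

### 1.1 Notations and terminology

We write $\mathbb S^n$ for the real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, Frobenius norm $\|\cdot\|_F$ and Löwner order $\preceq$. Scalar functions act on symmetric matrices through their eigenvalues. In particular, $M_-=\max(-M,0)\succeq0$ is the negative part of $M$. The normalized Schatten norms are

$$|M|_p=\Big(\frac1n\sum_{i=1}^n|\lambda_i(M)|^p\Big)^{1/p},\qquad |M|_\infty=\max_i|\lambda_i(M)|.$$

They are nondecreasing in $p$. If $\frac1p+\frac1r=1$, then

$$|M_-|_r=\max\Big\{-\tfrac1n\langle M,Y\rangle:\ Y\succeq0,\ |Y|_p\le1\Big\}.\tag{1.1}$$

Throughout the paper, $q\in[0,1]$ and

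$$\psi(t)=t^{q/2},\qquad r=2-q,\qquad p=\frac{2-q}{1-q}.$$

Thus $p$ and $r$ are conjugate, and $q=1$ gives $p=\infty$ and $r=1$. We use the convention $0^0=1$.

## 2 The SDO problem and preliminaries

### 2.1 The problem and its central path

Consider

$$(P)\quad\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\},$$

where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$, with $C,A_i\in\mathbb S^n$.

We call $(X,S)$ *affine-feasible* if both linear equations hold for some $y$, and *feasible* if in addition $X,S\succeq0$. Any two affine-feasible pairs satisfy

$$\langle X-X',S-S'\rangle=0.\tag{2.1}$$

On such pairs, the gap $\langle X,S\rangle=\langle C,X\rangle-b^Ty$ is an affine function.

**Hypothesis.** For a target accuracy $\epsilon\in(0,1)$, we use the following assumptions.

$(H_1)$: The matrices $A_1,\dots,A_m$ are linearly independent.

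$(H_2)$: There is a feasible pair $(X^*,S^*)$ with $|X^*|_p\le1$, $|S^*|_p\le1$ and $\langle X^*,S^*\rangle\le n\epsilon$.

The pair in $(H_2)$ is not known to the algorithm. If bounds $\zeta_P$ and $\zeta_D$ on the two norms are given, we divide $b$ by $\zeta_P$ and $C$ by $\zeta_D$. All errors below are therefore relative to these bounds.

When both problems are strictly feasible, each $\mu>0$ determines a unique feasible pair $(X_\mu,S_\mu)$ with $X_\mu S_\mu=\mu I$, called the $\mu$-center [9]. Strict feasibility is needed only in Sect. 4.2.

### 2.2 The search direction

Given $P\succ0$ and $\mu>0$, define the scaled variables

$$\hat X=\frac1{\sqrt\mu}P^{-1}XP^{-1},\qquad \hat S=\frac1{\sqrt\mu}PSP.\tag{2.2}$$

Relation (2.1) also holds for scaled pairs. For $R\in\mathbb S^n$, consider the system

$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad \hat X+\hat S=R.\tag{2.3}$$

Eliminating $X$ and $S$ leaves a system for $y$ with matrix $(\langle A_i,P^2A_jP^2\rangle)_{i,j}$. This matrix is positive definite by $(H_1)$, so (2.3) has a unique solution. It does not involve $R$ or $\mu$, so all systems with the same $P$ share one *factorization*.

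Every feasible full NT step has the form (2.3). Indeed, if $P$ scales the current pair to $\hat X=\hat S=V$, the direction of [19] leads to the solution of (2.3) with $R=2V+\frac2q(V^{1-q}-V)$. For Darvay's choice $q=1$, this is $R=2I$. That step depends on the current pair only through $P$, so it makes sense for any positive definite scaling.

We therefore take as our iterate a matrix $W\succ0$. It represents the pair $\sqrt\mu\,(W,W^{-1})$, which satisfies the centering equation but need not be feasible. The NT scaling of this pair is $P^2=W$. We use instead

$$P^2=\psi(W)=W^{q/2}.\tag{2.4}$$

In one dimension, the NT scaling corresponds to the tangent of the hyperbola $xs=1$ at $x=w$. The choice $q=1$ in (2.4) corresponds to the secant through the points with $x=w$ and $x=1$.

In scaled variables, the positive definite solutions of the centering equation are the pairs $(U,U^{-1})$ with $U\succ0$. From such a pair, we take a full step with $D_X+D_S=0$ that restores the linear equations. This is (2.3) with $R=U+U^{-1}$. We then return to the centering equation while keeping $Z=\hat X-\hat S$ fixed. This is possible because

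$$u(Z)=\tfrac12\big(Z+(Z^2+4I)^{1/2}\big)$$

is positive definite and satisfies $u(Z)-u(Z)^{-1}=Z$.

The following technical lemma is the reason for (2.4). It bounds a scaled Frobenius norm in terms of a quantity that is linear in $W$.

**Lemma 2.1** *Let $W\succ0$, $P=W^{q/4}$, $Y\succeq0$ and $|Y|_p\le1$. Then*

$$\|PYP\|_F^2\le n\Big(\frac{\langle W,Y\rangle}n\Big)^q,\qquad \|P^{-1}YP^{-1}\|_F^2\le n\Big(\frac{\langle W^{-1},Y\rangle}n\Big)^q.$$

*Proof* The inequality $\operatorname{tr}(B^2)\le\operatorname{tr}(BB^T)$, applied to $B=P^2M$, gives

$$\|PMP\|_F^2\le\operatorname{tr}(P^4M^2)\qquad\text{for all }P\succ0,\ M\in\mathbb S^n.\tag{2.5}$$

Let $w_i$ and $\eta_j$ be the eigenvalues of $W$ and $Y$, with orthonormal eigenvectors $f_i$ and $g_j$. Put $c_{ij}=\frac1n(f_i^Tg_j)^2$, so that $\sum_ic_{ij}=\frac1n$. For $0<q<1$, Hölder's inequality yields

$$\frac1n\operatorname{tr}(W^qY^2)=\sum_{i,j}c_{ij}(w_i\eta_j)^q\eta_j^{2-q}\le\Big(\sum_{i,j}c_{ij}w_i\eta_j\Big)^q\Big(\frac1n\sum_j\eta_j^p\Big)^{1-q}\le\Big(\frac{\langle W,Y\rangle}n\Big)^q.$$

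The same bound follows from $\eta_j\le1$ when $q=1$, and from $|Y|_2\le1$ when $q=0$. Together with (2.5), this proves the first inequality. Replacing $W$ by $W^{-1}$ proves the second. □

## 3 The full-NT step algorithm

A stage consists of $K$ steps with the same scaling.

> **Procedure** $\mathrm{Stage}(P,\mu,K,U_1)$
>
> $Z_1:=U_1-U_1^{-1}$;
>
> **for** $k=1,\dots,K$ **do**
>
> $\quad$ solve (2.3) with $R=U_k+U_k^{-1}$ to obtain $(X_k,y_k,S_k)$;
>
> $\quad Z_{k+1}:=\hat X_k-\hat S_k$; $\ U_{k+1}:=u(Z_{k+1})$;
>
> **end for**
>
> **return** $(\bar X,\bar y,\bar S):=\frac1K\sum_{k=1}^K(X_k,y_k,S_k)$ and $W_+:=\frac1K\sum_{k=1}^KPU_kP$.

Algorithm 1 updates the scaling and the barrier parameter between stages. The barrier updates may be arbitrarily large.

> **Algorithm 1** Full-NT step algorithm with transformed scaling
>
> **Require:** $q\in[0,1]$; barrier parameters $1=\mu_0\ge\mu_1\ge\dots\ge\mu_J=\epsilon$.
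>
> $W_0:=I$;
>
> **for** $j=1,\dots,J$ **do**
>
> $\quad P_j:=\psi(W_{j-1})^{1/2}$; $\ K_j:=\lceil\psi(\mu_{j-1})/\mu_j\rceil$; $\ \omega_j:=2^j/\mu_j$;
>
> $\quad\big((X^j,y^j,S^j),W_j\big):=\mathrm{Stage}(P_j,\mu_j,K_j,I)$;
>
> **end for**
>
> **return** $(X,y,S):=\sum_j\omega_j(X^j,y^j,S^j)\big/\sum_j\omega_j$.

Each stage of Algorithm 1 opens with Darvay's step, $R=2I$. Apart from the one factorization per stage, a step needs a solve with the stored factors, a matrix square root, and a fixed number of matrix products and applications of $\mathcal A$ and $\mathcal A^*$. There is no line search and no proximity test.

## 4 Analysis of the algorithm

### 4.1 The iteration bound

We begin with two lemmas on a single stage. Both use the operator convexity of the inverse, in the form

$$W_+^{-1}\preceq\frac1K\sum_{k=1}^KP^{-1}U_k^{-1}P^{-1}.\tag{4.1}$$

**Lemma 4.1** *Let $(X',S')$ be feasible and put $Z'=\hat X'-\hat S'$. Then every stage satisfies*

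$$\|Z_{K+1}-Z'\|_F^2+\frac{4K}{\sqrt\mu}\big(\langle W_+,S'\rangle+\langle W_+^{-1},X'\rangle\big)\le\|Z_1-Z'\|_F^2+4K\Big(n+\frac{\langle X',S'\rangle}\mu\Big).$$

*Proof* By (2.1), the matrices $\hat X_k-\hat X'$ and $\hat S_k-\hat S'$ are orthogonal, so their sum and their difference have the same norm. Since $\hat X_k+\hat S_k=U_k+U_k^{-1}$ and $Z_k=U_k-U_k^{-1}$, we get

$$\begin{aligned}\|Z_{k+1}-Z'\|_F^2&=\|(U_k-\hat X')+(U_k^{-1}-\hat S')\|_F^2\\&=\|Z_k-Z'\|_F^2+4\langle U_k-\hat X',U_k^{-1}-\hat S'\rangle.\end{aligned}$$

By (2.2), the last inner product equals

$$n+\frac{\langle X',S'\rangle}\mu-\frac1{\sqrt\mu}\big(\langle PU_kP,S'\rangle+\langle P^{-1}U_k^{-1}P^{-1},X'\rangle\big).$$

Summing over $k$, and using (4.1) and $X'\succeq0$, proves the lemma. □

The next lemma writes the output of a stage as a positive definite part plus an error, and bounds its duality gap.

**Lemma 4.2** *Let $U_1=I$ and $E=Z_{K+1}/(2K)$. Then*

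$$\bar X=\sqrt\mu\,(W_++PEP),\qquad \bar S\succeq\sqrt\mu\,(W_+^{-1}-P^{-1}EP^{-1}),\qquad\langle\bar X,\bar S\rangle\le n\mu.$$

*Proof* From the sum and the difference of $\hat X_k$ and $\hat S_k$, we obtain

$$\hat X_k=U_k+\tfrac12(Z_{k+1}-Z_k),\qquad \hat S_k=U_k^{-1}-\tfrac12(Z_{k+1}-Z_k).$$

Since $Z_1=0$, averaging these identities and applying (4.1) gives the first two claims. Moreover, $\|U_k+U_k^{-1}\|_F^2=\|Z_k\|_F^2+4n$, so

$$\frac{\langle X_k,S_k\rangle}\mu=\tfrac14\big(\|\hat X_k+\hat S_k\|_F^2-\|\hat X_k-\hat S_k\|_F^2\big)=n+\tfrac14\big(\|Z_k\|_F^2-\|Z_{k+1}\|_F^2\big).$$

The gap is affine on affine-feasible pairs. Averaging therefore gives $\langle\bar X,\bar S\rangle=\mu(n-K\|E\|_F^2)\le n\mu$. □

We measure the quality of a scaling by

$$\Phi(W)=\frac1{2n}\big(\langle W,S^*\rangle+\langle W^{-1},X^*\rangle\big).$$

By Lemma 2.1, a small value of $\Phi$ brings the solution close to the starting point of the next stage. By Lemma 4.1, that stage then produces a smaller value of $\Phi$. Let $E_j$ denote the matrix $E$ of stage $j$.

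**Lemma 4.3** *Under $(H_1)$ and $(H_2)$, Algorithm 1 satisfies, for $j=1,\dots,J$,*

$$\Phi(W_j)\le2\sqrt{\mu_j},\qquad\|E_j\|_F^2\le\frac{8n}{K_j}.$$

*Proof* We have $\Phi(W_0)=\frac12(|X^*|_1+|S^*|_1)\le1\le2\sqrt{\mu_0}$. Suppose that $\Phi(W_{j-1})\le2\sqrt{\mu_{j-1}}$, and put $Z^*=\hat X^*-\hat S^*$ in the scaling of stage $j$. Using $\langle\hat X^*,\hat S^*\rangle\ge0$, Lemma 2.1 and the concavity of $t^q$, we find

$$\|Z^*\|_F^2\le\|\hat X^*\|_F^2+\|\hat S^*\|_F^2\le\frac{2n}{\mu_j}\Phi(W_{j-1})^q\le4n\frac{\psi(\mu_{j-1})}{\mu_j}\le4nK_j.$$

Now apply Lemma 4.1 to $(X^*,S^*)$. Since $Z_1=0$ and $\langle X^*,S^*\rangle\le n\epsilon\le n\mu_j$, it gives

$$\|Z_{K_j+1}-Z^*\|_F^2+\frac{8nK_j}{\sqrt{\mu_j}}\Phi(W_j)\le12nK_j.$$

Both terms on the left are nonnegative. Hence $\Phi(W_j)\le\frac32\sqrt{\mu_j}$ and $\|Z_{K_j+1}\|_F\le(2+\sqrt{12})\sqrt{nK_j}$. The latter bound implies $\|E_j\|_F^2\le(1+\sqrt3)^2n/K_j\le8n/K_j$. □

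The error of stage $j$ is controlled in terms of $W_{j-1}$, which is the positive definite part of the *previous* output. The final average in Algorithm 1 lets one compensate for the other.

**Lemma 4.4** *Under $(H_1)$ and $(H_2)$, the output of Algorithm 1 satisfies $|X_-|_r\le8\epsilon$ and $|S_-|_r\le8\epsilon$.*

*Proof* Fix $Y\succeq0$ with $|Y|_p\le1$, and define

$$\alpha_j=\frac{\langle W_j,Y\rangle}{n\sqrt{\mu_j}}\ge0,\qquad j=0,\dots,J.$$

Then $\alpha_0=|Y|_1\le1$. By the Cauchy–Schwarz inequality and Lemmas 2.1 and 4.3,

$$\frac{\langle E_j,P_jYP_j\rangle^2}{n^2\mu_j}\le\frac{8\,\psi(\mu_{j-1})}{K_j\mu_j}\,\alpha_{j-1}^q\le8\alpha_{j-1}^q.$$

We also have $\sqrt{8\alpha^q}\le\frac\alpha2+4$ for every $\alpha\ge0$. This is clear for $\alpha\le1$, and for $\alpha\ge1$ it follows from $\sqrt{8\alpha}\le\frac\alpha2+4$. Thus Lemma 4.2 gives

$$\frac{\langle X^j,Y\rangle}{n\mu_j}=\alpha_j+\frac{\langle E_j,P_jYP_j\rangle}{n\sqrt{\mu_j}}\ge\alpha_j-\frac{\alpha_{j-1}}2-4.$$

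Multiply by $2^j$ and sum. The terms in $\alpha_j$ telescope, and

$$\frac1n\sum_{j=1}^J\omega_j\langle X^j,Y\rangle\ge2^J\alpha_J-\alpha_0-4(2^{J+1}-2)\ge-8\cdot2^J.$$

Since $\sum_j\omega_j\ge2^J/\epsilon$, we conclude that $\frac1n\langle X,Y\rangle\ge-8\epsilon$. By (1.1), $|X_-|_r\le8\epsilon$.

For $S$, repeat the argument with $W_j^{-1}$, $P_j^{-1}$ and $-E_j$ in place of $W_j$, $P_j$ and $E_j$, using the second inequality of Lemma 2.1 and the second claim of Lemma 4.2. □

We can now state the main result.

**Theorem 4.5** *Assume $(H_1)$ and $(H_2)$. Algorithm 1 uses $J$ factorizations and $N=\sum_{j=1}^J\lceil\psi(\mu_{j-1})/\mu_j\rceil$ full steps. Its output satisfies $\mathcal AX=b$, $\mathcal A^*y+S=C$ and*

$$|X_-|_r\le8\epsilon,\qquad|S_-|_r\le8\epsilon,\qquad\langle C,X\rangle-b^Ty\le2n\epsilon.$$

*If moreover $\langle X^*,S^*\rangle=0$, and $v^*$ is the common optimal value, then*

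$$|\langle C,X\rangle-v^*|\le10n\epsilon,\qquad|b^Ty-v^*|\le10n\epsilon.$$

*Proof* The output is an average of solutions of (2.3), so it satisfies the linear equations. Lemma 4.4 bounds its negative parts. By Lemma 4.2, its gap is at most $n\sum_j2^j/\sum_j\omega_j\le2n\epsilon$.

If $\langle X^*,S^*\rangle=0$, then $\langle C,X\rangle-v^*=\langle X,S^*\rangle$ and $v^*-b^Ty=\langle X^*,S\rangle$. By (1.1), each of these numbers is at least $-8n\epsilon$. Their sum is at most $2n\epsilon$, so each is at most $10n\epsilon$. □

**Corollary 4.6** *Assume $(H_1)$, and $(H_2)$ with $\langle X^*,S^*\rangle=0$. The conclusions of Theorem 4.5 can be reached in each of the following ways.*

1. *With $J=\lceil\log_{3/2}\log_2(2/\epsilon)\rceil$ factorizations and at most $15\,\epsilon^{q/2-1}+J$ steps.*
2. *With any fixed update $\mu_j=(1-\theta)\mu_{j-1}$, $0<\theta<1$, using $\mathcal O(\log\frac2\epsilon)$ factorizations and $\mathcal O(\epsilon^{q/2-1})$ steps. The constants depend only on $\theta$.*
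3. *For $q=1$, with any number $J$ of factorizations and $K\ge2$ steps for each of them, where $\epsilon=K^{-(2-2^{1-J})}$.*

*Proof* For (1), put $\gamma_i=2^{(3/2)^i-1}$ and $\mu_j=\epsilon\gamma_{J-j}$ for $j\ge1$. The stated $J$ is the least integer with $\epsilon\gamma_J\ge1$. Hence $\mu_1<\mu_0\le\epsilon\gamma_J$ and $\mu_J=\epsilon$. With $i=J-j$, and using $(3/2)^i\ge1+i/2$, we have

$$\frac{\psi(\mu_{j-1})}{\mu_j}\le\epsilon^{q/2-1}\frac{\gamma_{i+1}^{1/2}}{\gamma_i}=\epsilon^{q/2-1}\,2^{\frac12-\frac14(3/2)^i}\le\epsilon^{q/2-1}\,2^{\frac14-\frac i8}.$$

The last factors have sum less than $15$.

For (2), stop at the first $J$ with $\mu_J\le\epsilon$. The numbers $\psi(\mu_{j-1})/\mu_j=(1-\theta)^{-q/2}\mu_j^{q/2-1}$ form a geometric sequence with ratio at least $(1-\theta)^{-1/2}$, so their sum is of the order of the last one.

For (3), take $\mu_j=\sqrt{\mu_{j-1}}/K$. Then $K_j=K$ and $\mu_J=K^{-(2-2^{1-J})}$. □

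For $q=1$, one, two and three factorizations thus give the rates $N^{-1}$, $N^{-3/2}$ and $N^{-7/4}$, and $\mathcal O(\log\log N)$ factorizations give $N^{-2}$. Equivalently, for $0<k\le n$, the bound $\operatorname{tr}X_-+\operatorname{tr}S_-\le k$ and objective errors at most $k$ cost $\mathcal O(\sqrt{n/k})$ steps.

### 4.2 Strictly feasible points

The same stages can produce the starting point that feasible full-step methods require. We take $q=1$ and start each stage at the current iterate.

**Theorem 4.7** *Assume $(H_1)$ and strict feasibility of $(P)$ and $(D)$. Let $\mu>0$, and suppose that $W_\mu=X_\mu/\sqrt\mu$ satisfies $\kappa^{-1}I\preceq W_\mu\preceq\kappa I$. Start from $W=I$ and, $\lceil\log_2(10n\kappa)\rceil$ times, replace $W$ by the matrix $W_+$ returned by*

$$\mathrm{Stage}\big(W^{1/4},\mu,\lceil2\kappa\rceil,W^{1/2}\big).$$

*Then the solution of (2.3) with $P=W^{1/2}$ and $R=2I$ is strictly feasible, and*

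$$\Big\|I-\frac1\mu X^{1/2}SX^{1/2}\Big\|_F\le\frac14,\qquad\langle X,S\rangle\le n\mu.$$

*Proof* Put $\Delta=W-W_\mu$ and

$$\delta(W)=\langle W,W_\mu^{-1}\rangle+\langle W^{-1},W_\mu\rangle-2n=\operatorname{tr}(\Delta W^{-1}\Delta W_\mu^{-1}).$$

For any $P$, the scaled $\mu$-center is $(U_*,U_*^{-1})$, where $U_*=P^{-1}W_\mu P^{-1}$. For $P=W^{1/4}$ and $U_1=W^{1/2}$, we have $U_1-U_*=P^{-1}\Delta P^{-1}$. Inequality (2.5) and $I\preceq\kappa W_\mu^{-1}$ then give

$$\|U_1-U_*\|_F^2\le\operatorname{tr}(\Delta W^{-1}\Delta)\le\kappa\,\delta(W).$$

Inverting both $W$ and $W_\mu$ leaves $\delta$ unchanged, so also $\|U_1^{-1}-U_*^{-1}\|_F^2\le\kappa\,\delta(W)$. Lemma 4.1, applied to the $\mu$-center, now yields

$$4K\,\delta(W_+)\le\|(U_1-U_*)-(U_1^{-1}-U_*^{-1})\|_F^2\le4\kappa\,\delta(W).$$

Each stage therefore at least halves $\delta$. Since $\delta(I)\le n\kappa$, the final $W$ has $\delta(W)\le\frac1{10}$.

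In the last system, where $P=W^{1/2}$, write $\hat X=I+D$ and $\hat S=I-D$. Let $\mathcal L$ be the null space of $M\mapsto\mathcal A(PMP)$. Then $D-(U_*-I)\in\mathcal L$ and $D-(I-U_*^{-1})\in\mathcal L^\perp$. Projecting $D$ onto $\mathcal L^\perp$ and $\mathcal L$ gives

$$\|D\|_F^2\le\|U_*-I\|_F^2+\|I-U_*^{-1}\|_F^2=\sum_i\sigma_i(\sigma_i+2),$$

where $\sigma_i=\lambda_i(U_*)+\lambda_i(U_*)^{-1}-2\ge0$. Since $\sum_i\sigma_i=\delta(W)\le\frac1{10}$, we obtain $\|D\|_F^2<\frac14$. Hence $X,S\succ0$. Finally, $XS/\mu$ is similar to $I-D^2$, and both remaining claims follow. □

A congruence of the data allows any $W^0\succ0$ to play the role of $I$. For example, $W^0$ may be the scaling at the previous barrier parameter, or the scaling of a related problem. Also, if $X_\epsilon,S_\epsilon\preceq I$, then $\kappa=\epsilon^{-1/2}$ is admissible for $\mu=\epsilon$. In that case, $\mathcal O(\epsilon^{-1/2}\log\frac{2n}\epsilon)$ steps give a strictly feasible pair with gap at most $n\epsilon$.

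## 5 Examples

### 5.1 A worst-case example

We first specify the class of methods to which the lower bound applies.

**Definition 5.1** A *spectral method* starts with the matrix algebra $\mathcal B_0=\mathbb RI$. In round $j$, it solves any number of systems

$$\mathcal AX=\alpha b,\qquad\mathcal A^*y+S=\beta C,\qquad X+GSG=R,\tag{5.1}$$

where $G\succ0$ and $R$ are symmetric members of $\mathcal B_{j-1}$, and $\alpha,\beta\in\mathbb R$. The algebra $\mathcal B_j$ is generated by $\mathcal B_{j-1}$ and the matrices $X,S$ so obtained. The matrices returned after $N$ rounds must belong to $\mathcal B_N$.

Scalars, such as step sizes and barrier parameters, may depend on the data in any way. The algebras contain every matrix function of their symmetric members. Residuals of the form $\mathcal AM$ and $M'$, with $M,M'\in\mathcal B_{j-1}$, reduce to (5.1) by shifting $X$ and $S$. The class thus contains Algorithm 1 and ADMM. It also contains the infeasible NT methods started at multiples of $I$, with any algebraic transformation or kernel function.

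**Theorem 5.2** *Let $q\in[0,1]$, $N\ge1$ and $n\ge8(N+1)^2$. There is a problem with diagonal data that satisfies $(H_1)$, and $(H_2)$ with zero gap, and has the following property. For every spectral method, each $X\in\mathcal B_N$ with $\mathcal AX=b$ satisfies*

$$|X_-|_r\ge\frac1{96}(N+1)^{-2/(2-q)}.$$

*Proof* As in the classical first-order lower bounds [14], we build a chain of which each round reveals one link.

*The problem.* Put $M=N+1$ and $h=\lfloor n/(8M^2)\rfloor\ge n/(16M^2)$. Choose disjoint sets $H_j^+,H_j^-\subset\{1,\dots,n\}$ of size $h$, for $j=1,\dots,M$. Let $H_j=H_j^+\cup H_j^-$, and let $T_j$ be the complement of $H_1\cup\dots\cup H_j$, with $T_0=\{1,\dots,n\}$. Then $|T_j|\ge n/2$, so $c_j:=2h/|T_j|\le1/(2M^2)$. In terms of indicator vectors, define

$$f_j=\mathbf 1_{H_j^+}-\mathbf 1_{H_j^-},\qquad g_j=\mathbf 1_{H_j}-c_j\mathbf 1_{T_j},\qquad d_j=g_j+f_{j+1},$$

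with $f_{M+1}=0$. The vectors $\mathbf 1,f_1,\dots,f_M,g_1,\dots,g_M$ are mutually orthogonal.

Let the $A_i$ be diagonal matrices whose diagonals form a basis of $\{d_1,\dots,d_M\}^\perp$. Take $C=0$ and $b=\mathcal A\operatorname{diag}(x^0)$, where $x^0=\frac1{2M}\mathbf 1+f_1$. The diagonal solutions of $\mathcal AX=b$ have diagonal $x=x^0+\sum_j\tau_jd_j$. With $\tau_0=1$, the entries of $x$ are

$$\frac1{2M}-\sum_{i<j}c_i\tau_i+\tau_j\pm\tau_{j-1}\ \text{ on }H_j^\pm,\qquad\frac1{2M}-\sum_{i\le M}c_i\tau_i\ \text{ on }T_M,\tag{5.2}$$

where the sums start at $i=1$. Taking every $\tau_j=1$ gives a matrix $X^*\succeq0$ with

$$|X^*|_p\le\frac1{2M}+2\Big(\frac{Mh}n\Big)^{1/p}\le3M^{-1/p}.\tag{5.3}$$

Together with $S^*=0$, it forms an optimal pair with zero gap.

*One link per round.* Let $\mathcal F_j$ be the algebra of diagonal matrices whose diagonal is constant on $T_j$ and on each $H_i^\pm$ with $i\le j$. We claim that $\mathcal B_j\subseteq\mathcal F_j$ for $j\le N$. This is clear for $j=0$.

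Let $j<N$, and consider (5.1) with $G,R\in\mathcal F_j$. Its solution is diagonal, say $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. Here $x=\alpha x^0+\sum_i\tau_id_i$, and $s$ is orthogonal to every $d_i$. For $i>j$, the vector $d_i$ has zero sum and is supported in $T_j$, where the diagonals of $G$ and $R$ are constant. The last equation of (5.1) therefore gives $d_i^Tx=0$, that is, $\tau_i=0$. Hence $X\in\mathcal F_{j+1}$ and $S=G^{-2}(R-X)\in\mathcal F_{j+1}$, which proves the claim.

*The violation.* Let $X\in\mathcal F_N$ satisfy $\mathcal AX=b$. Its entries on $H_{N+1}^+$ and $H_{N+1}^-$ agree, so $\tau_N=0$ by (5.2). Let $e_j\ge0$ be the negative part of its entry on $H_j^-$. Then

$$\tau_j\ge\tau_{j-1}-\frac1{2M}+\sum_{i<j}c_i\tau_i-e_j.$$

If $\sum_{j\le N}e_j\le\frac12$, induction gives $\tau_j\ge1-\frac j{2M}-\sum_{i\le j}e_i>0$ for all $j\le N$. This contradicts $\tau_N=0$. Thus $\sum_{j\le N}e_j>\frac12$, and the convexity of $t^r$ yields

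$$|X_-|_r^r\ge\frac hn\sum_{j\le N}e_j^r\ge\frac{M^{1-r}2^{-r}}{16M^2},\qquad\text{so}\qquad|X_-|_r\ge\frac1{32}M^{-1-1/r}.$$

Finally, multiply $b$ by $M^{1/p}/3$. By (5.3), $(H_2)$ then holds. Since $\frac1p=1-\frac1r$, the lower bound becomes $\frac1{96}M^{-2/r}$. □

Theorem 5.2 matches Corollary 4.6 (1) up to an absolute constant. Each Schatten bound with $2\le p\le\infty$ is therefore exploited optimally, within this class, by one member of the family $t^{q/2}$.

### 5.2 Bipartite matching

Consider the matching LO problem of a bipartite graph, with one variable per edge and one slack per vertex, and let $n$ be the total number of variables. By König's theorem, it has primal and dual slack optimal solutions with entries in $\{0,1\}$. Thus $(H_2)$ holds for $q=1$. All iterates are diagonal, and the factorized matrices are symmetric and diagonally dominant.

The output of Algorithm 1 has objective error at most $10n\epsilon$ and total negative mass at most $8n\epsilon$. Setting its negative entries to zero overloads the vertices by at most $16n\epsilon$ in total. Removing this overload leaves a fractional matching within $26n\epsilon$ of the optimum.

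With $\epsilon=n^{-2/3}$, we obtain additive error $\mathcal O(n^{1/3})$ from $\mathcal O(n^{1/3})$ linear systems that have only $\mathcal O(\log\log n)$ distinct matrices. For comparison, the IPM of Mądry [12] balances the number of systems and the error at exponent $3/7$. Kathuria, Liu and Sidford [7] reach $1/3$ by using reweighted barriers and nonlinear flow subproblems. Here that exponent follows from the general theorem. We do not claim a new running time for matching.

## 6 Conclusion

Applying $\psi(t)=t^{q/2}$ to the NT scaling matrix gives a full-step algorithm that needs no feasible starting point and admits barrier updates independent of $n$. Under a norm bound on an optimal pair, it takes $\mathcal O(\epsilon^{q/2-1})$ steps and $\mathcal O(\log\log\frac1\epsilon)$ factorizations. For large $n$, this step count is optimal among spectral methods.

Two limitations should be noted. First, the errors in Theorem 4.5 are averaged over the spectrum and are relative to the norm bounds supplied. The guarantee for $q=1$ is therefore weak when the solution has a few very large eigenvalues. Second, exact semidefiniteness of the output is proved only under the assumption on the center in Theorem 4.7. We have not studied rounding errors or carried out numerical tests.

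It remains open whether Theorem 5.2 extends to all methods that access the data through NT systems, and whether $\log\log\frac1\epsilon$ factorizations are necessary for the optimal rate.
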